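\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\lh}{\widehat\lambda_2}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Limits of eigenvalue formulas for the Rayleigh quotient\\ with symmetric constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $m$ be the supremum of the Rayleigh quotient of a Hermitian matrix $H\in\C^{n,n}$, $n\geq2$, under complex symmetric constraints $v^TS_jv=0$, $j=0,\ldots,k$. For $k=0$, Karow expressed $m$ as the infimum of an eigenvalue over one real parameter. For $k\geq1$, Prajapati and Sharma gave an upper bound of the same shape with $2k+1$ parameters. We prove two limits on improving it. First, consider larger block matrices with the same linear pattern. If an eigenvalue of fixed index bounds $m$ in every dimension, then it is never smaller than their bound. Second, consider infima of the maximum of finitely many eigenvalues, of matrices that depend semialgebraically on the data and parameters and respect direct sums of the data. For $k\geq1$ and $n\geq2k+6$, an exact formula of this kind needs at least $(2k-1)\binom{\lfloor n/2\rfloor-k}{2}$ real parameters, even if $H$ is restricted to rank one. We also show that $O(kn^2)$ parameters suffice. Within this class, a second constraint therefore raises the number of parameters from one to the order of $n^2$.
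\end{abstract}

\noindent\textbf{Keywords.} Rayleigh quotient, symmetric constraints, eigenvalue optimization, $\mu$-values, eigenvalue backward error, lower bounds

\section{Introduction}

Consider a tuple $\ba=(H,S_0,\ldots,S_k)$ of complex $n\times n$ matrices, where $n\geq2$, $H=H^*$ and $S_j=S_j^T$. This paper is about formulas for the quantity
\begin{equation}\label{eq:P}
m(\ba):=\sup\left\{\frac{v^*Hv}{v^*v}:~v\in\C^n\setminus\{0\},~v^TS_jv=0~\text{for}~j=0,\ldots,k\right\}.\tag{$\mathcal P$}
\end{equation}
It determines $\mu$-values under skew-symmetric perturbations~\cite{Kar11}, and the eigenvalue backward errors of matrix polynomials with T-palindromic, T-even and related structures~\cite{BorKMS15,Sha15,PraS21}.

For $z\in\C^{k+1}$, put
\begin{equation}\label{eq:F}
f(z):=\sum_{j=0}^kz_jS_j,\qquad
F(z):=\begin{bmatrix}H&\overline{f(z)}\\ f(z)&\overline H\end{bmatrix},\qquad
\lh(\ba):=\inf_{z\in\C^{k+1}}\lambda_2(F(z)),
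\end{equation}
where $\lambda_\ell$ is the $\ell$th largest eigenvalue. The matrices $F(z)$ and $F(e^{i\theta}z)$ are unitarily similar, so $2k+1$ real parameters are enough in~\eqref{eq:F}. Karow~\cite{Kar11} proved that $m=\lh$ when $k=0$. Prajapati and Sharma~\cite[Theorem 3.5]{PraS21} proved that $m\leq\lh$ for every $k$, and that the infimum is attained under the \emph{rank condition}
\begin{equation}\label{eq:rank}
\rank f(z)\geq2\quad\text{for all }z\neq0.
\end{equation}
They also proved that $m=\lh$ if the minimum is attained at a simple eigenvalue. A formula with a similar proviso is known for Hermitian constraints~\cite{BorKMS14}.

One may hope to remove the proviso by choosing a better matrix than $F$. A recursively built matrix of larger size was in fact proposed earlier by Sharma~\cite{Sha15}, but it gave weaker bounds in the experiments of~\cite[Section 5.1]{PraS21}. This leaves two questions. Can a larger block matrix with the same linear pattern as $F$ ever give a better bound? And if nonlinear constructions are admitted, is there an exact formula whose number of parameters depends only on $k$? We answer both questions in the negative, for the classes of formulas described below.

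The obstruction is not computational hardness. For fixed $k$, comparing $m$ with a given number is a feasibility problem with a fixed number of real quadratic conditions, and can be done in polynomial time~\cite{Bar93,GriP05}. The topology of such systems can also be studied through the inertia and the eigenspaces of all linear combinations of the forms at once~\cite{AgrL12}. In a formula like~\eqref{eq:F}, by contrast, a single parameter value certifies an upper bound. We are not aware of earlier lower bounds for such formulas for~\eqref{eq:P}.

\subsection{Contribution and outline of the paper}

Section~\ref{sec:prelim} fixes the notation and collects standard tools.

In Section~\ref{sec:linear}, we replace the scalar coefficients of $F$ by matrices of any size, and $\lambda_2$ by an eigenvalue of any fixed index. We show that if the result bounds $m$ in every dimension, then it is at least $\lh$ on every instance with $n\geq2$ (Theorem~\ref{thm:linear}). The proof builds a subspace of feasible vectors in a direct sum of copies of the data. It uses anticommuting matrices in the way introduced by Tsirelson~\cite{Tsi87}. An analogous lifting of the diagonal scaling bound for $\mu$-values is given in~\cite{BerFKT94}.

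Section~\ref{sec:param} contains the main result. We admit infima of the maximum of finitely many eigenvalues of semialgebraic matrix functions that respect direct sums. Their size, number and degree are unrestricted. For $k\geq1$ and $n\geq2k+6$, the least number $q(n,k)$ of real parameters in an exact formula of this kind satisfies
\[
(2k-1)\binom{\lfloor n/2\rfloor-k}{2}\;\leq\;q(n,k)\;\leq\;n^2+(k+1)n(n+1)+1
\]
(Theorem~\ref{thm:main}). Thus for $n\geq4k+4$ an exact formula needs as many parameters as the data have entries, up to an absolute constant factor. The lower bound holds even if exactness is required only when $H$ has rank one and~\eqref{eq:rank} holds. Its general scheme is the fooling set method of communication complexity~\cite{KusN97}, in the continuous form used for the dimension of message spaces in economics~\cite{MouR74,NisS06}. The new ingredient is a fooling family for~\eqref{eq:P} whose dimension has order $kn^2$.

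In Section~\ref{sec:appl}, we draw consequences for backward error bounds and for the Finsler--Calabi theorem on real quadratic forms.

\section{Preliminaries}\label{sec:prelim}

Throughout, $i$ is the imaginary unit, $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is a standard basis vector, and $\succeq$ is the semidefinite order. We write ${\rm Herm}(n)$ and ${\rm Sym}(n)$ for the Hermitian and the complex symmetric matrices of size $n$. With $k$ fixed, an \emph{instance of size $n$} is an element of
\[
\cD_n:={\rm Herm}(n)\times{\rm Sym}(n)^{k+1},\qquad \dim_\R\cD_n=n^2+(k+1)n(n+1).
\]
Here $n=1$ is allowed. Direct sums $\ba\oplus\bb$ are taken componentwise. If no nonzero vector is feasible, then $m(\ba)=-\infty$. Otherwise the supremum in~\eqref{eq:P} is attained, by compactness.

We need the first order behaviour of a multiple eigenvalue.

\begin{lemma}[\cite{Kat76}]\label{lem:pert}
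Let $A,B$ be self-adjoint operators on a finite-dimensional real or complex inner product space, and let $\mu$ be an eigenvalue of $A$ with eigenspace $\cE$. As $\tau\downarrow0$, the eigenvalues of $A+\tau B$ that tend to $\mu$ are $\mu+\tau\beta+o(\tau)$, where $\beta$ runs through the eigenvalues of the compression of $B$ to $\cE$.
\end{lemma}

A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by real polynomial inequalities. A map is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, quantifiers over real variables may be used in such descriptions. In particular, ordered eigenvalues, eigenvalue counts, spectral projectors, pseudoinverses and positive square roots are semialgebraic.

\begin{lemma}\label{lem:sa}
Let $\B$ be the closed unit ball of $\R^N$ and let $\Omega=\B\times(0,\frac12)$.
\begin{enumerate}
\item If a semialgebraic subset of $\Omega\times\R^q$ projects onto $\Omega$, then it contains the graph of a semialgebraic map $\Omega\to\R^q$.
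\item For every semialgebraic map on $\Omega$, there are a closed ball $\B'\subseteq\B$ of positive radius and $\eps_1>0$ such that the map is continuous on $\B'\times(0,\eps_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement is definable choice~\cite[Chapter 6]{vdD98}. For the second, take a cell decomposition of $\R^{N+1}$ that partitions $\Omega$ into cells on which the map is continuous~\cite[Chapter 3]{vdD98}. The induced decomposition of $\R^N$ has an open cell $W\subseteq\B$. The lowest cell of $\Omega$ over $W$ is $\{(\alpha,\eps):\alpha\in W,\ 0<\eps<\xi(\alpha)\}$, with $\xi$ continuous and positive. Take a closed ball $\B'\subset W$ and $\eps_1=\min_{\B'}\xi$.
\end{proof}

The last tool is used only for the upper bound on $q(n,k)$. It combines Procesi's description of the orthogonal invariants of matrices with the fact that the invariants of a compact group separate its orbits.

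\begin{lemma}[\cite{Pro76}]\label{lem:words}
Fix $n$ and the length of a tuple of real $n\times n$ matrices. There are finitely many words in the matrices and their transposes such that two tuples are simultaneously orthogonally similar if and only if each of these words has the same trace on both tuples.
\end{lemma}

\section{Optimality among linear block bounds}\label{sec:linear}

Let $X_0,X_1\in{\rm Herm}(b_1)$, $Y_0,Y_1\in{\rm Herm}(b_2)$ and $Z_0,\ldots,Z_k\in\C^{b_2,b_1}$. For an instance $\ba$ of any size $n$, define
\begin{equation}\label{eq:Psi}
\Psi(\ba):=\begin{bmatrix}
X_0\otimes I_n+X_1\otimes H&\sum_jZ_j^*\otimes\overline{S_j}\\[2pt]
\sum_jZ_j\otimes S_j&Y_0\otimes I_n+Y_1\otimes\overline H
\end{bmatrix}.
\end{equation}
As with $F$, a unitary change of the variable $v$ in~\eqref{eq:P} changes $\Psi(\ba)$ by a unitary similarity. We call $\lambda_\ell(\Psi)$, where $\ell\leq b_1+b_2$, a \emph{linear block bound} if $\lambda_\ell(\Psi(\ba))\geq m(\ba)$ for all instances of all sizes $n\geq1$. For each $z$, the eigenvalue $\lambda_2(F(z))$ is an example.

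The value $\lh$ need not be reached by a feasible vector. The next lemma shows that it is always reached by a $d$-dimensional space of feasible vectors in $d$ copies of the instance.

\begin{lemma}\label{lem:lift}
Let $n\geq2$, $\ba\in\cD_n$ and $\mu=\lh(\ba)$. Then there are $d\geq1$ and $V\in\C^{dn,d}$ such that
\begin{equation}\label{eq:lift}
V^*V=I_d,\qquad V^*(I_d\otimes H)V\succeq\mu I_d,\qquad V^T(I_d\otimes S_j)V=0\quad(j=0,\ldots,k).
\end{equation}
\end{lemma}
\begin{proof}
Let the columns of $W\in\C^{n,2}$ be orthonormal eigenvectors for $\lambda_1(H)$ and $\lambda_2(H)$. For every $z$, the range of $W$ contains a unit vector $v$ with $v^Tf(z)v=0$. The compression of $F(z)$ to the span of $(v,0)$ and $(0,\overline v)$ is then $(v^*Hv)I_2$. By interlacing, and by taking $z=0$ for the upper bound, we get
\[
\lambda_2(H)\leq\mu\leq\lambda_1(H).
\]
We first assume that the infimum in~\eqref{eq:F} is attained, say at $\hat z$.

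\emph{Case 1: $\mu=\lambda_2(H)$.} Take $d=2$ and $V=\frac1{\sqrt2}\left[\begin{smallmatrix}W\\ iW\end{smallmatrix}\right]$.

\emph{Case 2: $\mu=\lambda_1(H)>\lambda_2(H)$.} Let $v$ be the first column of $W$. If $z_j=\tau$ and the other coordinates of $z$ vanish, then Lemma~\ref{lem:pert} gives $\lambda_2(F(z))=\mu-\tau|v^TS_jv|+o(\tau)$. Hence $v^TS_jv=0$ for all $j$. Take $d=1$ and $V=v$.

\emph{Case 3: $\lambda_2(H)<\mu<\lambda_1(H)$.} Now $K:=H-\mu I$ is invertible. Regard $\C^n$ as a real space with inner product $\langle v,w\rangle=\real v^*w$. The real-linear operator $v\mapsto Hv+\overline{f(z)v}$ represents the restriction of $F(z)$ to the real form $\{(v,\overline v)\}$ of $\C^{2n}$. It is therefore self-adjoint and has the same eigenvalues as $F(z)$. Its quadratic form is $v^*Hv+\real v^Tf(z)v$. At $z=\hat z$, its eigenspace for $\mu$ is
\[
\cE=\{v\in\C^n:~Kv=-\overline{f(\hat z)v}\}.
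\]

We claim that $0$ lies in the convex hull of the compact set
\[
\{(v^TS_0v,\ldots,v^TS_kv):~v\in\cE,\ \|v\|=1\}.
\]
Otherwise, separation gives $z'$ with $\real v^Tf(z')v<0$ for all unit vectors $v\in\cE$. By Lemma~\ref{lem:pert}, we then have $\lambda_2(F(\hat z+\tau z'))<\mu$ for small $\tau>0$, which is impossible.

Thus there are nonzero $x_1,\ldots,x_p\in\cE$, $p\geq1$, with
\begin{equation}\label{eq:trace}
\sum_{l=1}^px_l^TS_jx_l=0\qquad(j=0,\ldots,k).
\end{equation}
These sums depend only on the positive semidefinite operator $\sum_l\langle x_l,\cdot\rangle x_l$ on $\cE$. Replacing the $x_l$ by scaled eigenvectors of this operator, we may assume that they are independent over $\R$. If $v$ and $iv$ both lie in $\cE$, then $Kv=-\overline{f(\hat z)v}$ and $Kv=\overline{f(\hat z)v}$, so $v=0$. Hence the $x_l$ are independent over $\C$, and $p\leq n$. Moreover,
\[
x_l^*Kx_{l'}=-\overline{x_l^Tf(\hat z)x_{l'}}.
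\]
Together with~\eqref{eq:trace}, this shows that the $p\times p$ matrices $[x_l^TS_jx_{l'}]$ and $[x_l^*Kx_{l'}]$ are all symmetric with trace zero.

Let $d=2^p$ and
\[
\Gamma_l=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(l-1)}\otimes\begin{bmatrix}0&1\\1&0\end{bmatrix}\otimes I_{2^{p-l}},\qquad l=1,\ldots,p.
\]
These real symmetric matrices anticommute and square to $I_d$. Consequently $\sum_{l,l'}c_{ll'}\Gamma_l\Gamma_{l'}=0$ for every symmetric matrix $[c_{ll'}]$ of trace zero. For $U:=\sum_l\Gamma_l\otimes x_l$ we obtain
\[
U^T(I_d\otimes S_j)U=0,\qquad U^*(I_d\otimes K)U=0.
\]
Since the $x_l$ are independent over $\C$ and the $\Gamma_l$ are invertible, $U$ has full column rank. Then $V=U(U^*U)^{-1/2}$ satisfies~\eqref{eq:lift}.

In all three cases $d$ divides $2^n$. Replacing $V$ by $I\otimes V$, we can arrange that $d=2^n$.

Finally, suppose that the infimum is not attained. For $\theta>0$, let
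\[
\ba_\theta:=\ba\oplus\big(-\theta I_{2k+2},\;e_1e_1^T\otimes I_2,\ldots,e_{k+1}e_{k+1}^T\otimes I_2\big).
\]
The second eigenvalue of the matrix~\eqref{eq:F} for $\ba_\theta$ is at least $\max\{\mu,\max_j|z_j|-\theta\}$. Its infimum is therefore attained and is at least $\mu$. So there is a matrix $V_\theta$ that satisfies~\eqref{eq:lift} for $\ba_\theta$ and this $\mu$, with $d=2^{n+2k+2}$. Let $V_\theta'$ consist of its rows belonging to the copies of $\ba$, and $V_\theta''$ of the other rows. Then
\[
(V_\theta')^*(I_d\otimes H)V_\theta'\succeq\mu I_d+\theta(V_\theta'')^*V_\theta'',
\]
so $\|V_\theta''\|^2\leq(\|H\|+|\mu|)/\theta$. Any limit point of $V_\theta'$ as $\theta\to\infty$ satisfies~\eqref{eq:lift} for $\ba$.
\end{proof}

Counting eigenvalues now gives the result of this section.

\begin{theorem}\label{thm:linear}
Let $n\geq2$ and $\ba\in\cD_n$. Every linear block bound satisfies $\lambda_\ell(\Psi(\ba))\geq\lh(\ba)$. Moreover, for every $b\geq1$,
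\begin{equation}\label{eq:collapse}
\inf_{Z_0,\ldots,Z_k\in\C^{b,b}}\lambda_{2b}\left(\begin{bmatrix}
I_b\otimes H&\sum_jZ_j^*\otimes\overline{S_j}\\[2pt]
\sum_jZ_j\otimes S_j&I_b\otimes\overline H\end{bmatrix}\right)=\lh(\ba).
\end{equation}
\end{theorem}
\begin{proof}
Take $\mu$, $d$ and $V$ from Lemma~\ref{lem:lift}. After multiplying $V$ on the right by a unitary matrix, we have $V^*(I_d\otimes H)V=\diag(h_1,\ldots,h_d)$ with all $h_l\geq\mu$. Let $\ba^{\oplus d}$ be the direct sum of $d$ copies of $\ba$. By~\eqref{eq:lift}, the compression of $\Psi(\ba^{\oplus d})$ by the isometry $\diag(I_{b_1}\otimes V,I_{b_2}\otimes\overline V)$ is unitarily similar to
\[
\bigoplus_{l=1}^d\Psi(h_l,0,\ldots,0).
\]
Since $m(h_l,0,\ldots,0)=h_l$, each summand has at least $\ell$ eigenvalues in $[\mu,\infty)$. By interlacing, $\Psi(\ba^{\oplus d})$ has at least $d\ell$ such eigenvalues. This matrix is unitarily similar to the direct sum of $d$ copies of $\Psi(\ba)$, so $\Psi(\ba)$ has at least $\ell$ of them. This proves the first statement.

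We used only the inequalities $\lambda_\ell(\Psi(h,0,\ldots,0))\geq h$ for $h\in\R$. They hold for the matrix in~\eqref{eq:collapse}, which proves ``$\geq$'' there. The choice $Z_j=z_jI_b$ proves ``$\leq$''.
\end{proof}

\begin{remark}
Theorem~\ref{thm:linear} needs neither the rank condition nor a simple eigenvalue. Since it holds for each linear block bound separately, it also holds for the infimum over any family of them.
\end{remark}

\section{The number of parameters in an exact formula}\label{sec:param}

We now drop linearity and keep only compatibility with direct sums. Fix $n$ and $k$. Everything in the following definition may depend on both.

\begin{definition}\label{def:formula}
Let $\mathcal T\subseteq\R^q$ be a nonempty semialgebraic set. A \emph{matrix expression} consists of an integer $b\geq1$ and semialgebraic maps $\Phi:\mathcal T\times\cD_\nu\to{\rm Herm}(b\nu)$, $\nu=1,\ldots,n$, such that
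\begin{equation}\label{eq:sum}
\Phi(t,\ba\oplus\bb)\quad\text{is unitarily similar to}\quad\Phi(t,\ba)\oplus\Phi(t,\bb)
\end{equation}
whenever $\ba\oplus\bb$ has size at most $n$. An \emph{eigenvalue formula with $q$ parameters} is a function
\begin{equation}\label{eq:formula}
E(\ba)=\inf_{t\in\mathcal T}\;\max_{1\leq j\leq p}\lambda_{\ell_j}(\Phi_j(t,\ba)),\qquad\ba\in\cD_n,
\end{equation}
with matrix expressions $\Phi_1,\ldots,\Phi_p$ and indices $\ell_1,\ldots,\ell_p$. We denote by $q(n,k)$ the least number of parameters in an eigenvalue formula that equals $m$ on $\cD_n$.
\end{definition}

For example, a Hermitian block matrix is a matrix expression if its blocks are noncommutative polynomials in $H,\overline H,S_j,\overline{S_j}$ with coefficients semialgebraic in $t$. One may also use pseudoinverses, positive square roots and spectral projectors. Kronecker products of the data with themselves are excluded by~\eqref{eq:sum}. The bound $\lh$ is an eigenvalue formula with $2k+1$ parameters, and Karow's theorem gives $q(n,0)\leq1$.

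\begin{remark}
The maximum in~\eqref{eq:formula} is needed for an exact formula to exist when $k\geq1$ and $n\geq2$. Consider the instances $\ba_1=(1,1,0,\ldots,0)$ and $\ba_2=(1,0,1,0,\ldots,0)$ of size one, and pad direct sums with zeros to size $n$. Then $m(\ba_1\oplus\ba_1)=m(\ba_2\oplus\ba_2)=1$, while $m(\ba_1\oplus\ba_2)\leq0$. By~\eqref{eq:sum}, the number of eigenvalues of $\Phi(t,\ba_1\oplus\ba_2)$ in $[1,\infty)$ is the average of the numbers for the other two instances. So if $p=1$ and $E\geq m$, then $E(\ba_1\oplus\ba_2)\geq1$.
\end{remark}

For the lower bound we construct instances $\ba(\alpha)\oplus\bb(\beta)$ whose values detect whether two long vectors $\alpha$ and $\beta$ agree. By~\eqref{eq:sum}, the two summands interact in a formula only through $t$ and through finitely many eigenvalue counts. This will force $t$ to have as many coordinates as $\alpha$.

\subsection{A family of real quadratic forms}

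Let $r\geq3$, $D=\diag(1,2,\ldots,r)$ and $g=\gamma(1,\ldots,1)^T\in\R^r$, where $\gamma>0$ is chosen below. For a unit vector $\omega=y+iu$ with $y,u\in\R^r$, define
\[
\zeta(\omega):=\omega^*(g+D\omega),\qquad R(\omega):=\|g+D\omega-\zeta(\omega)\omega\|^2.
\]
Then $R=\|g+D\omega\|^2-|\zeta|^2$, and the imaginary part of $\zeta$ is $-g^Tu$. Hence
\begin{equation}\label{eq:R}
\begin{split}
\real\zeta&=g^Ty+y^TDy+u^TDu,\\
R&=\|g+Dy\|^2+\|Du\|^2-(g^Tu)^2-(\real\zeta)^2.
\end{split}
\end{equation}
For $c=(c_{jl})_{1\leq j<l\leq r}\in\R^{\binom r2}$, define quadratic forms in $u\in\R^r$ and in $(x,y)\in\R\times\R^r$ by
\[
A_c(u):=\sum_{j<l}c_{jl}(j-l)u_ju_l,\qquad
B_c(x,y):=\sum_{j<l}c_{jl}\big((j-l)y_jy_l+\gamma x(y_l-y_j)\big).
\]
These forms have no variable in common. The next lemma shows that they nevertheless agree on the set $\{R=0\}$, and that their values there determine $c$.

\begin{lemma}\label{lem:curve}
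There is $\gamma>0$ for which the following statements hold.
\begin{enumerate}
\item $|A_c(u)-B_c(1,y)|\leq\|c\|\sqrt{R(\omega)}$ for every $c$ and every unit vector $\omega=y+iu$.
\item For every $c\neq0$, there is a unit vector $\omega=y+iu$ with $R(\omega)=0$ and $A_c(u)\neq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $w=g+D\omega-\zeta(\omega)\omega$. Then
\[
w_j\omega_l-w_l\omega_j=(j-l)\omega_j\omega_l+\gamma(\omega_l-\omega_j),
\]
and therefore
\[
B_c(1,y)-A_c(u)=\real\sum_{j<l}c_{jl}(w_j\omega_l-w_l\omega_j).
\]
By Lagrange's identity, $\sum_{j<l}|w_j\omega_l-w_l\omega_j|^2\leq\|w\|^2=R(\omega)$. The Cauchy--Schwarz inequality gives the first statement, for any $\gamma$.

For the second statement, consider the affine functions $L_j(s,\tau)=\tau-2js+j^2$ on $\C^2$, for $j=1,\ldots,r$. On the line $L_j=0$, parametrized by $s$, we have
\begin{equation}\label{eq:lines}
L_l=(l-j)(l+j-2s).
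\end{equation}
Thus any two of these lines meet, and no three have a common point. The rational function $h=\sum_j1/L_j$ has finitely many critical values on the complement of the lines, by the algebraic form of Sard's theorem. Choose $\gamma>0$ such that $\gamma^{-2}$ is not one of them, and let
\[
P:=\prod_jL_j-\gamma^2\sum_j\prod_{l\neq j}L_l.
\]

This polynomial has degree $r$, and we claim that it defines a nonsingular projective curve. Off the lines, $P=(1-\gamma^2h)\prod_jL_j$, so its gradient is nonzero at its zeros by the choice of $\gamma$. On the line $L_j=0$, we have $P=-\gamma^2\prod_{l\neq j}L_l$, whose zeros are simple by~\eqref{eq:lines}. At infinity, the leading form $\prod_j(\tau-2js)$ has $r$ distinct linear factors. This proves the claim. Two nonconstant factors of $P$ would have a common projective zero, which would be a singular point. Hence $P$ is irreducible over $\C$.

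Now let $s$ be real with $|s-1|<\gamma$. The function $\rho\mapsto\sum_j((s-j)^2+\rho^2)^{-1}$ exceeds $\gamma^{-2}$ for small $\rho>0$ and tends to $0$ as $\rho\to\infty$. Choose $\rho>0$ at which it equals $\gamma^{-2}$, and set
\[
\tau=s^2+\rho^2,\qquad\omega_j=\frac{\gamma}{s+i\rho-j}\quad(j=1,\ldots,r).
\]
Then $L_j(s,\tau)=|s+i\rho-j|^2$, so $P(s,\tau)=0$ and $\|\omega\|=1$. Also $g+D\omega=(s+i\rho)\omega$, so $R(\omega)=0$. Since $u_j=-\gamma\rho/L_j(s,\tau)$, we get
\[
A_c(u)=\frac{\gamma^2\rho^2\,G(s,\tau)}{\prod_jL_j(s,\tau)},\qquad\text{where}\quad
G:=\sum_{j<l}c_{jl}(j-l)\prod_{j'\neq j,l}L_{j'}.
\]
Suppose that $A_c(u)=0$ for all these $\omega$. Then $G$ and $P$ have infinitely many common zeros, so $P$ divides $G$ by B\'ezout's theorem. As $\deg G\leq r-2$, it follows that $G=0$. Evaluating $G$ at the point where $L_j=L_l=0$ gives $c_{jl}=0$. Hence $c=0$.
\end{proof}

Fix this $\gamma$, let $k\geq1$, and put
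\[
N:=(2k-1)\binom r2.
\]
Write the elements of the closed unit ball $\B\subset\R^N$ as $\alpha=(\alpha_0,\ldots,\alpha_{2k-2})$ with $\alpha_j\in\R^{\binom r2}$. For $\alpha,\beta\in\B$, let
\[
\Delta_j:=A_{\alpha_j}(u)-B_{\beta_j}(x,y),\qquad j=0,\ldots,2k-2.
\]
For $0<\eps<\frac12$, we define $2k+1$ real quadratic forms in the $2r+2k$ variables $u,y\in\R^r$, $x,s\in\R$ and $\sigma\in\R^{2k-2}$:
\begin{equation}\label{eq:Q}
\begin{split}
Q_0&:=x^2-\|y\|^2-\|u\|^2,\\
Q_1&:=xs-xg^Ty-y^TDy-u^TDu,\\
Q_{j+1}&:=x\sigma_j-\eps\Delta_j\qquad(j=1,\ldots,2k-2),\\
Q_{2k}&:=\|xg+Dy\|^2+\|Du\|^2-(g^Tu)^2-s^2-\|\sigma\|^2+\eps^2\Delta_0+\eps^3x^2.
\end{split}
\end{equation}
When $k=1$, the vector $\sigma$ and the third line are absent. We identify each form with its real symmetric matrix. All these matrices are block diagonal with respect to the splitting of the variables into $u$ and $(x,y,s,\sigma)$. The first blocks depend only on $(\alpha,\eps)$, and the second blocks only on $(\beta,\eps)$.

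\begin{lemma}\label{lem:real}
The forms~\eqref{eq:Q} have the following properties.
\begin{enumerate}
\item If $\alpha=\beta$, then they have no common nonzero real zero.
\item For every $\eta\in(0,2]$ there is $\eps_0(\eta)\in(0,\frac12)$ with the following property. If $\eps<\eps_0(\eta)$ and $\|\alpha-\beta\|\geq\eta$, then they have a common nonzero real zero for at least one of the ordered pairs $(\alpha,\beta)$ and $(\beta,\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a common zero with $x=0$, the equation $Q_0=0$ gives $y=u=0$, and then $Q_{2k}=0$ gives $s=0$ and $\sigma=0$. So we may take $x=1$. The first $2k$ equations then say that $\omega=y+iu$ is a unit vector, that $s=\real\zeta(\omega)$, and that $\sigma_j=\eps\Delta_j$. By~\eqref{eq:R}, a common nonzero zero exists if and only if the function
\[
\varphi(\omega):=R(\omega)+\eps^2\Big(\Delta_0-\sum_{j\geq1}\Delta_j^2\Big)+\eps^3
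\]
vanishes somewhere on the unit sphere of $\C^r$.

Let $\alpha=\beta$. The first part of Lemma~\ref{lem:curve} gives $|\Delta_0|\leq\sqrt R$ and $\sum_{j\geq1}\Delta_j^2\leq R$. Since $\eps<\frac12$,
\[
\varphi\geq\tfrac34R-\eps^2\sqrt R+\eps^3\geq\eps^3-\tfrac13\eps^4>0.
\]

Now let $\|\alpha-\beta\|\geq\eta$. On the compact set $\mathcal Z=\{\omega:\|\omega\|=1,\ R(\omega)=0\}$, the first part of Lemma~\ref{lem:curve} gives $\Delta_j=A_{\alpha_j-\beta_j}(u)$. By its second part and compactness, the number
\[
\kappa:=\min_{c\in\R^N,\ \eta\leq\|c\|\leq2}\;\max_{\omega\in\mathcal Z}\Big(|A_{c_0}(u)|+\sum_{j\geq1}A_{c_j}(u)^2\Big)
\]
is positive. Choose $\omega\in\mathcal Z$ that attains the maximum for $c=\alpha-\beta$. Interchanging $\alpha$ and $\beta$ changes the sign of every $\Delta_j$ on $\mathcal Z$. So for one of the two orders,
\[
\varphi(\omega)\leq-\kappa\eps^2+\eps^3,
\]
which is negative if $\eps<\kappa$. On the other hand, $R(e_1)=(r-1)\gamma^2>0$. Hence $\varphi(e_1)>0$ for all small $\eps$, uniformly in $\alpha,\beta\in\B$. Since the sphere is connected, $\varphi$ has a zero.
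\end{proof}

\subsection{Reduction to symmetric constraints}

One symmetric constraint can force the vectors that reach a given Rayleigh quotient to be real, up to a scalar factor. Each further constraint then encodes two real equations.

\begin{lemma}\label{lem:complex}
Let $k\geq1$, $n\geq2k+6$ and $r=\lfloor n/2\rfloor-k$. There are semialgebraic families of instances $\ba(\alpha,\eps)$ and $\bb(\beta,\eps)$, for $\alpha,\beta\in\B$ and $0<\eps<\frac12$, such that the instances
\[
\mathbf c(\alpha,\beta,\eps):=\ba(\alpha,\eps)\oplus\bb(\beta,\eps)
\]
have size $n$ and satisfy the following.
\begin{enumerate}
\item The matrix $H$ is an orthogonal projector of rank one, and~\eqref{eq:rank} holds.
\item We have $m(\mathbf c(\alpha,\beta,\eps))\leq\frac12$, with equality if and only if the forms~\eqref{eq:Q} have a common nonzero real zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Adding a zero instance of size one to $\ba$ replaces $m$ by $\max\{m,0\}$ and preserves both statements. So we may assume that $n=2r+2k$.

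Let $M=Q_0+\delta Q_{2k}$ with $\delta>0$. This matrix is the direct sum of $-\delta I$ in the variables $(s,\sigma)$ and an $O(\delta)$ perturbation of $Q_0$ in the variables $(u,x,y)$. Fix $\delta$ so small that $M$ is nonsingular with exactly one positive eigenvalue for all $\alpha,\beta,\eps$. Put $C=(M^2)^{-1/4}$. Then $CMC=2ww^T-I$ for a real unit vector $w$. Define
\[
S_0:=CMC,\qquad H:=\tfrac12(I+S_0)=ww^T,\qquad S_j:=C(Q_{2j-2}+iQ_{2j-1})C\quad(j=1,\ldots,k).
\]
These operations are semialgebraic and act on the two diagonal blocks separately. The first blocks form $\ba(\alpha,\eps)$, and the second blocks form $\bb(\beta,\eps)$.

To check~\eqref{eq:rank}, let $z\neq0$ and consider
\[
C^{-1}f(z)C^{-1}=z_0M+\sum_{j=1}^kz_j(Q_{2j-2}+iQ_{2j-1}).
\]
The forms $\Delta_j$ contain no squares of variables. So the diagonal entries belonging to $u_l$ and $y_l$ are
\[
\delta z_0(l^2-\gamma^2)-iz_1l-z_0-z_1\qquad\text{and}\qquad\delta z_0l^2-iz_1l-z_0-z_1.
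\]
If $(z_0,z_1)\neq0$, both are nonconstant polynomials in $l$ of degree at most two. Since $r\geq3$, both diagonal blocks are nonzero, and the rank is at least two. If $z_0=z_1=0$, then $z_j\neq0$ for some $j\geq2$. The principal submatrix for $(x,\sigma_{2j-3})$ is then $\frac{z_j}2\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, which has rank two.

For the second statement, write a feasible vector $v\neq0$ as $\xi w+v'$ with $w^Tv'=0$. The constraint $v^TS_0v=0$ reads $\xi^2=(v')^Tv'$. Hence $|\xi|\leq\|v'\|$ and
\[
\frac{v^*Hv}{v^*v}=\frac{|\xi|^2}{|\xi|^2+\|v'\|^2}\leq\frac12.
\]
If equality holds, scale $v$ so that $\xi=1$. Then $(v')^Tv'=\|v'\|^2$, so $v$ is real. Conversely, every real feasible vector gives equality. A real vector $v$ is feasible exactly when $Cv$ is a common zero of $M,Q_0,\ldots,Q_{2k-1}$, or equivalently of $Q_0,\ldots,Q_{2k}$. Since the supremum in~\eqref{eq:P} is attained whenever it is finite, the statement follows.
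\end{proof}

\subsection{Lower and upper bounds}

Before stating the main result, we show that exact formulas do exist. The one below has no computational value: its parameter is a copy of the data together with a bound on $m$. Its purpose is to show that the lower bound has the right order.

\begin{lemma}\label{lem:upper}
For all $n$ and $k$, we have $q(n,k)\leq\dim_\R\cD_n+1$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:words} to the real and imaginary parts of $H,S_0,\ldots,S_k$. Let $\mathcal G$ be the finite set of matrix functions $\pm(W+W^T)$, where $W$ runs through the words in that lemma. Suppose that $\ba,\ba'\in\cD_n$ satisfy
\begin{equation}\label{eq:test}
\lambda_l(G(\ba))\leq\lambda_l(G(\ba'))\qquad\text{for all }G\in\mathcal G\text{ and }l=1,\ldots,n.
\end{equation}
Summing over $l$ and using both signs, we see that all the words have equal traces on $\ba$ and $\ba'$. The instances thus differ by a real orthogonal change of basis, and $m(\ba)=m(\ba')$.

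Let $\mathcal T=\{(\ba',\mu)\in\cD_n\times\R:~m(\ba')<\mu\}$, and write $H'$ for the first matrix of $\ba'$. Let $\Pi(X,\theta)$ be the spectral projector of a Hermitian matrix $X$ for the interval $(\theta,\infty)$. Define $E$ by~\eqref{eq:formula}, taking the maximum of the terms
\begin{gather}
\lambda_1\Big(\mu I+(H-\mu I)\,\Pi(H,\|H'\|)\Big),\label{eq:term0}\\
\lambda_l\Big(\mu I+(|\mu|+\|H'\|)\,\Pi\big(G(\ba),\lambda_l(G(\ba'))\big)\Big)\qquad(G\in\mathcal G,\ l=1,\ldots,n).\label{eq:term1}
\end{gather}
The matrices here are matrix expressions in $\ba$. For $\ba'=\ba$, every term equals $\mu$. Hence $E(\ba)\leq m(\ba)$.

Now take any $(\ba',\mu)\in\mathcal T$. If $\lambda_1(H)>\|H'\|$, then~\eqref{eq:term0} is at least $\lambda_1(H)\geq m(\ba)$. If $\lambda_1(H)\leq\|H'\|$ and one of the inequalities~\eqref{eq:test} fails, then the corresponding term~\eqref{eq:term1} is at least $\|H'\|\geq m(\ba)$. In the remaining case, all terms equal $\mu>m(\ba')=m(\ba)$. Hence $E(\ba)\geq m(\ba)$.
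\end{proof}

We can now combine the lemmas of this section.

\begin{theorem}\label{thm:main}
Let $k\geq1$ and $n\geq2k+6$.
\begin{enumerate}
\item Let $E$ be an eigenvalue formula with $q$ parameters, in the sense of Definition~\ref{def:formula}. Suppose that $E=m$ on all instances of size $n$ in which $H$ is an orthogonal projector of rank one and~\eqref{eq:rank} holds. Then
\[
q\geq(2k-1)\binom{\lfloor n/2\rfloor-k}{2}.
\]
\item There is an eigenvalue formula with $n^2+(k+1)n(n+1)+1$ parameters that equals $m$ on all of $\cD_n$.
\end{enumerate}
In particular, $q(n,k)=\Theta(kn^2)$, uniformly for $k\geq1$ and $n\geq4k+4$.
\end{theorem}
\begin{proof}
The second statement is Lemma~\ref{lem:upper}. For the first, use the instances of Lemma~\ref{lem:complex}, and suppose that $q\leq N-1$.

Let $\nu_j(t,\ba)$ be the number of eigenvalues of $\Phi_j(t,\ba)$ in $[\frac12,\infty)$. This function is semialgebraic, and by~\eqref{eq:sum} it is additive over direct sums. Since $E=m$ on our instances, we have $m(\mathbf c(\alpha,\beta,\eps))<\frac12$ if and only if some $t\in\mathcal T$ satisfies
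\begin{equation}\label{eq:cert}
\nu_j(t,\ba(\alpha,\eps))+\nu_j(t,\bb(\beta,\eps))<\ell_j\qquad(j=1,\ldots,p).
\end{equation}
By Lemmas~\ref{lem:real} and~\ref{lem:complex}, such a $t$ exists whenever $\beta=\alpha$. Choose it as a semialgebraic function $t(\alpha,\eps)$, using Lemma~\ref{lem:sa}. The same lemma gives a closed ball $\B'\subseteq\B$ of radius $\rho>0$ and a number $\eps_1>0$ such that the functions
\[
t(\alpha,\eps)\qquad\text{and}\qquad\nu_j\big(t(\alpha,\eps),\ba(\alpha,\eps)\big)\quad(j=1,\ldots,p)
\]
are continuous on $\B'\times(0,\eps_1)$. The last $p$ functions take integer values, so they are constant there.

Fix $0<\eps<\min\{\eps_1,\eps_0(2\rho)\}$. The boundary of $\B'$ is a sphere of dimension $N-1\geq q$. By the Borsuk--Ulam theorem, it contains antipodal points $\alpha,\beta$ with $t(\alpha,\eps)=t(\beta,\eps)=:t$. For these points,
\[
\nu_j(t,\ba(\alpha,\eps))=\nu_j(t,\ba(\beta,\eps))\qquad(j=1,\ldots,p).
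\]
This $t$ satisfies~\eqref{eq:cert} for the pairs $(\alpha,\alpha)$ and $(\beta,\beta)$. By the last equation, it also does so for $(\beta,\alpha)$ and $(\alpha,\beta)$. Therefore
\[
m(\mathbf c(\alpha,\beta,\eps))<\tfrac12\qquad\text{and}\qquad m(\mathbf c(\beta,\alpha,\eps))<\tfrac12.
\]
But $\|\alpha-\beta\|=2\rho$, so one of these two values equals $\frac12$ by Lemmas~\ref{lem:real} and~\ref{lem:complex}. This contradiction proves that $q\geq N$.

Finally, if $n\geq4k+4$, then $r\geq\max\{3,n/4\}$, and so $N\geq kr^2/3\geq kn^2/48$.
\end{proof}

For example, with two constraints and $n=100$, an exact eigenvalue formula needs at least $1176$ parameters. The bound~\eqref{eq:F} uses three.

\begin{remark}
The maximum in~\eqref{eq:formula} can be replaced by any semialgebraic function of $t$ and the $p$ eigenvalues. The conclusion is then $q+p\geq N$. In the proof, append to $t(\alpha,\eps)$ the values $\mu_1,\ldots,\mu_p$ of these eigenvalues at $\mathbf c(\alpha,\alpha,\eps)$. In place of $\nu_j$, count the eigenvalues in $(\mu_j,\infty)$ and in $[\mu_j,\infty)$. The two counts together decide whether $\lambda_{\ell_j}=\mu_j$, and the rest of the argument is unchanged.
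\end{remark}

\section{Applications: backward errors and real quadratic forms}\label{sec:appl}

\subsection{Structured eigenvalue backward errors}

For the matrix polynomials in~\cite[Section 4]{PraS21}, the structured eigenvalue backward error is $m(\ba)^{-1/2}$ for an explicit instance $\ba$. The same holds for the skew-symmetric, T-even and T-odd rational matrices in~\cite{PraS22}. Both papers bound the backward error from below by $\lh(\ba)^{-1/2}$. By Theorem~\ref{thm:linear}, no linear block bound applied to $\ba$ improves this estimate, for any coefficients and any approximate eigenvalue.

Theorem~\ref{thm:main} does not rule out short exact formulas for these backward errors, because their instances have a special Kronecker structure. It shows that such formulas cannot come from a general eigenvalue formula for~\eqref{eq:P} with few parameters, even under the rank condition.

\subsection{Common zeros of real quadratic forms}

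The Finsler--Calabi theorem~\cite{Cal64} states that two real quadratic forms in $n\geq3$ variables have no common nonzero real zero if and only if $\lambda_1(t_0Q_0+t_1Q_1)<0$ for some $t\in\R^2$. For three forms, a criterion of this type needs quadratically many parameters. Below, matrix expressions are defined as in Definition~\ref{def:formula}, with tuples of real symmetric matrices as instances.

\begin{theorem}
Let $k\geq1$ and let $n\geq2k+6$ be even. Let $\Phi_1,\ldots,\Phi_p$ be matrix expressions with parameter set $\mathcal T\subseteq\R^q$, and let $\ell_1,\ldots,\ell_p$ be indices. Suppose that a tuple $Q=(Q_0,\ldots,Q_{2k})$ of real quadratic forms on $\R^n$ has no common nonzero real zero if and only if some $t\in\mathcal T$ satisfies $\lambda_{\ell_j}(\Phi_j(t,Q))<0$ for all $j$. Then $q\geq(2k-1)\binom{n/2-k}{2}$.
\end{theorem}
\begin{proof}
Take $r=n/2-k$. Let $\ba(\alpha,\eps)$ and $\bb(\beta,\eps)$ be the tuples of first and second diagonal blocks of~\eqref{eq:Q}, and let $\nu_j$ count eigenvalues in $[0,\infty)$. Then~\eqref{eq:cert} has a solution exactly when the forms~\eqref{eq:Q} have no common nonzero real zero. If $q<N$, the argument following~\eqref{eq:cert} gives $\rho>0$, $\eps<\eps_0(2\rho)$ and points $\alpha,\beta$ at distance $2\rho$ such that~\eqref{eq:cert} has a solution for both orders. This contradicts Lemma~\ref{lem:real}.
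\end{proof}

\section{Conclusion}

The second eigenvalue bound of Prajapati and Sharma is the best linear block bound on every instance of size at least two. Among semialgebraic eigenvalue minimization formulas that respect direct sums, exactness for $k\geq1$ and $n\geq4k+4$ takes $\Theta(kn^2)$ parameters, whereas one is enough for a single constraint. This lower bound concerns exact formulas only. It does not estimate the error of a formula with fewer parameters, and it does not cover formulas that alternate suprema and infima over continuous parameters.

\end{document}
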